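# Bounds on the volatility of Minority Games with heterogeneous timescales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the lowest volatility $\sigma^2$ that heterogeneous timescales can produce in the Minority Game with two strategies per agent and random information, for $N\to\infty$ at fixed $\alpha=P/N$. All parameters, including the strategy correlations, may be tuned before the strategies are drawn. With $K$ combinations of update period and score memory, and $K\alpha$ small, $\sigma^2/N\ge(K\alpha/200)^{2K}$. Agents with a permanent bias towards one of their strategies attain this bound, up to the value of the constant. Unbiased agents reach order $\alpha^K$ at fixed $K$, and their optimum over all $K$ is $e^{-\Theta(1/\alpha)}$ as $\alpha\to0$.

## I. Introduction

The Minority Game (MG) [1] performs poorly when it is crowded. At small $\alpha$, generating functionals give $\sigma^2/N\sim1/\alpha$ for unbiased initial scores and $\sigma^2/N\sim\alpha$ for strongly biased ones [2]. Mosetti, Challet and Zhang [3] let agents differ in strategy change frequency, strategy correlation, reaction rate and score memory, mostly one at a time. They observed numerically that mixing two update periods lowers the volatility below that of either pure population. Related work deals with correlated strategies and the timing of adaptation [4,5], trading frequencies [6], finite score memory [7] and unequal impacts [8]. The smallest volatility that we can extract from these solutions is of order $\alpha^2$: expanding the replica equations of [3,4] for one group at its critical point gives $\sigma^2/N\simeq\pi\alpha^2/3$.

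Here we combine the four heterogeneities of [3] and ask how far they can go. A lower bound shows that each timescale is worth at most a factor of order $\alpha^2$. A first construction, which uses biased agents, gains exactly that much. A second one needs no bias, and with many timescales makes the volatility exponentially small in $1/\alpha$. The agents ignore their market impact throughout. The proofs concern the on-line dynamics itself, and use neither replicas nor any assumption of stationarity.

## II. Canonical MG

Agent $i=1,\dots,N$ owns two strategies $a_{i,\pm}=\omega_i\pm\xi_i\in\{-1,1\}^P$. Their entries are fair signs, and $a^\mu_{i,+}=a^\mu_{i,-}$ with probability $c_i$, independently for all $i$ and $\mu$. We put $v_i=1-c_i$ and $\Omega=\sum_i\omega_i$, and call $\Xi$ the matrix with columns $\xi_i$. The choices $s_i(t)=\pm1$ determine the vector

$$\mathbf A(t)=\sum_i a_{i,s_i(t)}=\Omega+\Xi s(t).$$

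Then $\mu(t)$ is drawn uniformly from $\{1,\dots,P\}$, and the outcome $A(t)$ is component $\mu(t)$ of $\mathbf A(t)$. The score differences start from zero and obey

$$q_i(t+1)=(1-\lambda_i)q_i(t)+x_i(t),\qquad x_i(t)=-\xi_i^{\mu(t)}A(t),\qquad 0\le\lambda_i\le1. \tag{1}$$

At each multiple $\tau$ of his period $T_i$, agent $i$ independently draws a new $s_i$ with mean

$$m_i=\tanh\big(\Gamma_iq_i(\tau)+h_i\big), \tag{2}$$

and keeps it for $T_i$ steps. The value $\Gamma_i=\infty$ stands for $s_i=\operatorname{sign}(q_i+h_i)$, with a coin toss at ties.

The bias $h_i$ amounts to an initial score if $\lambda_i=0$. If $\lambda_i>0$, it is a preference that is never forgotten, which is an addition to the models of [3]. Agents with $h_i=0$ are called unbiased.

A *population* is a choice of all the $(c_i,T_i,\lambda_i,\Gamma_i,h_i)$, made before the strategies are drawn. Its *timescales* are the distinct pairs $(T_i,\lambda_i)$. Its volatility is

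$$\sigma^2=\limsup_{t\to\infty}\frac1t\sum_{t'<t}\frac{\mathbb E|\mathbf A(t')|^2}{P},$$

where the expectation is taken at fixed strategies. We write whp for "with probability tending to one as $N\to\infty$ at fixed $\alpha$", and ignore the rounding of group sizes. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. Four technical lemmas are proved in the appendix.

### A. Number of timescales

**Theorem 1.** *Let $K\alpha\le1/3$. For any populations with at most $K$ timescales, whp*

$$\sigma^2/N\ \ge\ (K\alpha/200)^{2K}. \tag{3}$$

*If $\alpha\le1/3$, then whp $\sigma^2/N\ge10^{-4}\,4^{-1/\alpha}$, whatever the number of timescales.*

The second bound is the usual first-moment estimate of random partitioning problems [9]. The first adapts sample compression [10]: the choices of all the agents who share a timescale can be recovered from $P+1$ of them. Both rest on the following estimate.

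**Lemma 1.** *Fix $\alpha\le1/3$ and $\epsilon>0$, and let $N$ be large. Let $X_1,\dots,X_n$, with $n\ge N/2$, be independent random vectors of $\{-1,1\}^P$ whose atoms all have mass at most $2^{1-P}$. Then for every $b\in\mathbb R^P$,*

$$\Pr\Big(\big|b+\sum_iX_i\big|^2\le\epsilon NP\Big)\le(800\epsilon)^{P/2}.$$

*Proof of Theorem 1.* Fix a time $t$, and group the agents by timescale. The members of group $g$ last chose at the same moment. By (1), their scores were then $\xi_i\cdot y_g$ for a common vector $y_g\in\mathbb R^P$. Rule (2) can therefore be realised as

$$s_i=\operatorname{sign}(G_i\,\xi_i\cdot y_g+\nu_i),\qquad\text{with }\operatorname{sign}(0)=\kappa_i .$$

Here $\kappa_i$ is a fair sign. For finite $\Gamma_i$, we take $G_i=\Gamma_i$, and $\nu_i-h_i$ has distribution function $(1+\tanh)/2$. For $\Gamma_i=\infty$, we take $G_i=1$ and $\nu_i=h_i$. The $\nu_i$ and $\kappa_i$ are independent of the strategies, and we condition on them.

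Consider the following inequalities for $(y,w)\in\mathbb R^{P+1}$:

$$w\ge1,\qquad s_i\,(G_i\,\xi_i\cdot y+\nu_iw)\ge\mathbf 1[s_i\ne\kappa_i]\quad(i\in g). \tag{4}$$

A large multiple of $(y_g,1)$ solves them, and for any solution the vector $y/w$ reproduces all the choices of the group. The solution of least norm is a nonnegative combination of normals of active constraints. By Carathéodory's theorem, $P+1$ normals suffice. Hence it remains the solution of least norm when we keep only $w\ge1$ and the constraints of at most $P+1$ suitable agents.

Thus there is a set $I$ of at most $D=K(P+1)$ agents whose strategies and choices $s_I$ determine one such vector for every group. The number of candidates $(I,s_I)$ is at most $(2eN/D)^D\le(2e/K\alpha)^{D}$.

Now fix a candidate in advance, and condition on the strategies of the agents in $I$. Compute the least-norm solutions from these agents alone, discarding the candidate if one of its systems has no solution. The resulting choice $\hat s_i$ of an agent $i\notin I$ depends only on his own strategies. So the vectors $X_i=a_{i,\hat s_i}$ are independent, and

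$$\Pr(X_i=x)\le\Pr(a_{i,+}=x)+\Pr(a_{i,-}=x)=2^{1-P}.$$

There are at least $N/2$ of them for large $N$. Take $\epsilon=10^{-3}(K\alpha/2e)^{2K}$. Lemma 1 and a union bound over the candidates give

$$\Pr\big(|\mathbf A(t)|^2\le\epsilon NP\big)\le p_N:=(2e/K\alpha)^K\,0.8^{P/2} \tag{5}$$

for every $t$.

Let $f_t$ be the expected fraction of times before $t$ at which this event occurs, at fixed strategies. By Fatou's lemma and Markov's inequality, $\liminf f_t\le\sqrt{p_N}$ with probability at least $1-\sqrt{p_N}$. In that case $\sigma^2\ge(1-\sqrt{p_N})\epsilon N$. This proves (3), because $\epsilon\ge1.3\,(K\alpha/200)^{2K}$.

For the second bound, take the union over all $2^N$ vectors $s$ instead, with $\epsilon=10^{-3}4^{-1/\alpha}$. Then (5) holds with $p_N=0.8^{P/2}$, and we conclude in the same way. ∎

### B. Strategy change frequency and score memory

Both constructions have $K$ groups, group $1$ being the fastest. Given an integer $R\ge2$, the agents of group $k$ have

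$$T_k=PR^{4(k-1)},\qquad\lambda_k=\frac1{R^3T_k},\qquad\Gamma_k=\frac1{RT_k},\qquad|h_i|\le R. \tag{6}$$

We also set $T_{K+1}=PR^{4K}$. Each group remembers many of its own decisions, but forgets them long before the next slower group moves. Learning on separated timescales is an established idea [11].

Write $\Xi_k,s_k,m_k$ for the parts of $\Xi,s,m$ that belong to group $k$. The noise that this group injects is

$$z_k=\Xi_k(s_k-m_k).$$

It stays frozen for $T_k$ steps, which leaves faster agents the time to cancel it.

To quantify this, call *plan* a family of processes $u_k(t)$ with entries in $[-1,1]$, one entry for each agent of group $k$. We require $u_k$ to be constant on each block $jT_{k+1}\le t<(j+1)T_{k+1}$, and known once the choices at the start of that block have been made. Plans may use auxiliary randomness that is independent of the future $\mu(t)$. They are a device of the proof, and the agents do not know them.

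Below, $\langle\cdot\rangle$ is the expectation at fixed strategies, averaged over any whole number of blocks of length $T_{K+1}$. We assume that

$$\|\Xi\|\le C_1\sqrt N,\qquad|\Omega|^2\le2NP \tag{7}$$

with an absolute constant $C_1$. For $\alpha\le1$ this holds whp. The second bound follows from Chebyshev's inequality. The first follows from $\Pr(\|\Xi\|>C(\sqrt N+r))\le2e^{-r^2}$, which holds for independent centred entries bounded by one [12, Theorem 4.4.5].

**Lemma 2.** *Assume (6) and (7). Given a plan, let $\mathbf B=\Omega+\sum_k(\Xi_ku_k+z_k)$. If $\mathbf B'$ satisfies $\langle\mathbf A\cdot\mathbf B'\rangle=\langle\mathbf A\cdot\mathbf B\rangle$, then*

$$\langle|\mathbf A|^2\rangle/P\le\langle|\mathbf B'|^2\rangle/P+O(N/R). \tag{8}$$

*The implied constant depends only on $\alpha$ and $K$.*

In words, the agents do as well as any planner who fixes the mean choices of each group after seeing the noise of the slower ones. The proof combines a regret bound on every block, as in [13], with the smoothness argument of [14].

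*Proof.* Consider one group and drop its index. Given everything that precedes the draw of $\mu(t)$, its vector of payoffs $x(t)$ has mean $\bar x=-\Xi_k^{\mathsf T}\mathbf A/P$. By (7), $|\mathbf A|=O(N)$. Hence $|\bar x|=O(\sqrt N)$, and the conditional mean of $|x|^2$ is at most $N|\mathbf A|^2/P=O(N^2)$.

Split $x$ into $\bar x$ and a martingale increment, and use $\lambda N\le1/\alpha$. In root mean square, this gives

$$|q(t)|=O(\sqrt N/\lambda),\qquad|q(t+j)-q(t)|=O(j\sqrt N+N\sqrt j). \tag{9}$$

On a block where $u$ is constant, define

$$V(q)=\sum_i\big[\Gamma^{-1}\ln\cosh(\Gamma q_i+h_i)-u_iq_i\big].$$

Its gradient is $\tilde m-u$, where $\tilde m_i=\tanh(\Gamma q_i+h_i)$. The gradient has norm at most $2\sqrt N$, and the Hessian has norm at most $\Gamma$. Since $w(\tanh w-u_i)\ge-1$ for all real $w$, we have $q\cdot\nabla V\ge-(1+2R)N/\Gamma$. Taylor's formula and (1) then yield

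$$x\cdot(u-\tilde m)\le V(q(t))-V(q(t+1))+\frac{3RN\lambda}{\Gamma}+\frac\Gamma2|q(t+1)-q(t)|^2 .$$

Take expectations, so that $x$ may be replaced by $\bar x$ on the left, and average over the block. By (6) and (9), the three contributions on the right are

$$O\big(N/(\lambda T_{k+1})\big),\qquad 3N/R,\qquad O(\Gamma N^2),$$

and each is $O(N/R)$.

The actual mean $m$ is $\tilde m$ evaluated less than $T_k$ steps earlier. By (9), the root mean square of $|\tilde m-m|$ is $O(\Gamma T_k\sqrt N)=O(\sqrt N/R)$. Replacing $\tilde m$ by $m$ therefore costs another $O(N/R)$, and

$$\langle\mathbf A\cdot\Xi_k(m_k-u_k)\rangle/P=\langle\bar x\cdot(u_k-m_k)\rangle\le O(N/R).$$

Finally, $\mathbf A-\mathbf B=\sum_k\Xi_k(m_k-u_k)$. Summing over the groups gives $\langle|\mathbf A|^2\rangle\le\langle\mathbf A\cdot\mathbf B'\rangle+O(NP/R)$. The inequality $2\mathbf A\cdot\mathbf B'\le|\mathbf A|^2+|\mathbf B'|^2$ completes the proof. ∎

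### C. Strategy correlation

A group that cancels the noise of a slower one adds noise of its own. The new noise is weaker if its strategies are more correlated, provided that the group is still strong enough for its task. Balancing these two requirements attains the lower bound.

**Theorem 2.** *There is an absolute constant $c_*>0$ such that, if $K\alpha\le c_*$, there are populations of biased agents with $K$ timescales, of the form (6) with $R$ independent of $N$, for which whp*

$$\sigma^2/N\ \le\ (10^4K\alpha)^{2K}. \tag{10}$$

We need to know what a group can cancel, and how many of its agents can be undecided.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let a group have $n$ agents, $C_0P\le n\le N$, with a common fixed $v\in(0,1]$. Then whp every $z\in\mathbb R^P$ such that*

$$|z|\le10^{-3}n\sqrt v,\qquad\|z\|_\infty\le N^{2/3}$$

*can be written as $\sum_iu_i\xi_i$ with all $|u_i|\le1$.*

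**Lemma 4.** *Let the $h_i$ be uniform on $[-R,R]$, independent of each other and of the strategies. If $R$ is large enough in terms of $\alpha$, then whp, in each group and for all $y\in\mathbb R^P$,*

$$\sum_i\big[1-\tanh^2(\xi_i\cdot y+h_i)\big]\le3P .$$

*Proof of Theorem 2.* Let $c_*=\min(10^{-7},1/(2C_0))$. Give $N/2K$ agents to each group $k<K$, and the rest, at least $N/2$, to group $K$. Choose the correlations $c_k=1-v_k$ according to

$$v_K=8\cdot10^6\alpha,\qquad v_k=(6000K\alpha)^2\,v_{k+1}. \tag{11}$$

Draw the biases as in Lemma 4. By Fubini's theorem, they may then be fixed once and for all.

The following properties hold whp, and we assume them: the bounds (7), the conclusions of Lemmas 3 and 4, the bound $\|\Omega\|_\infty\le N^{2/3}$, and $|\xi_i|^2\le2v_kP$ for each agent of group $k$. The last two follow from Hoeffding's inequality.

When group $k$ chooses, its scores have the form $\xi_i\cdot y$, so Lemma 4 applies. Given the past, the $s_i-m_i$ are independent, centred and bounded by two. Therefore, conditionally on the past,

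$$\mathbb E|z_k|^2=\sum_i|\xi_i|^2(1-m_i^2)\le6v_kP^2,\qquad\operatorname{Var}|z_k|^2=O\big(\operatorname{tr}(\Xi_k^{\mathsf T}\Xi_k)^2\big)=O(N^3).$$

By Chebyshev's and Hoeffding's inequalities,

$$|z_k|\le3P\sqrt{v_k},\qquad\|z_k\|_\infty\le N^{2/3}$$

except with probability $o(1)$, uniformly in the past.

By (11), $3P\sqrt{v_{k+1}}=10^{-3}(N/2K)\sqrt{v_k}$ and $\sqrt{2NP}=10^{-3}(N/2)\sqrt{v_K}$. Put $z_{K+1}=\Omega$. Lemma 3 shows that, at each time and for each $k$, the equation

$$\Xi_ku_k=-z_{k+1}$$

has a solution with entries in $[-1,1]$, except with probability $o(1)$. Let $u_k$ be such a solution when there is one, and zero otherwise. This defines a plan, since $z_{k+1}$ changes only at multiples of $T_{k+1}$.

For this plan,

$$\mathbf B=z_1+\sum_k(\Xi_ku_k+z_{k+1})$$

equals $z_1$ except with probability $o(1)$, and $|\mathbf B|=O(N)$ always. Lemma 2 with $\mathbf B'=\mathbf B$ gives

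$$\sigma^2/N\le6\alpha v_1+o(1)+O(1/R),\qquad\text{where}\quad6\alpha v_1\le\tfrac43(6000K\alpha)^{2K}.$$

A large enough $R$ yields (10). ∎

## III. Games with no bias

We now set $h_i=0$, so that only the four heterogeneities of [3] remain. All the agents of a group may then be undecided at once. A different argument is needed, and it gives explicit constants. Let

$$\theta=\frac{\sqrt3}{2\pi}\simeq0.276 .$$

**Theorem 3.** *Let the fractions $\phi_1,\dots,\phi_K>0$ add up to one, with $\phi_k\ge\sqrt{2\alpha}$ for $k\ge K-1$. For every $\delta>0$ there are populations of unbiased agents, of the form (6) with $\phi_kN$ agents in group $k$ and $R$ independent of $N$, for which whp*

$$\frac{\sigma^2}N\le\prod_{k=1}^K\Big(1+\frac{\theta\phi_k}\alpha\Big)^{-1}+\delta. \tag{12}$$

The plan will reduce a residual vector group by group, in the manner of successive refinement in lossy compression [15]. Let $f(x)=\operatorname{erf}(\beta x/\sqrt2)$, where $\beta>0$ and $\beta^2/(1+\beta^2)=\sqrt3/2$. For a standard Gaussian variable $Z$,

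$$\mathbb Ef'(Z)=\sqrt{\frac2\pi\,\frac{\beta^2}{1+\beta^2}}=\sqrt{2\theta},\qquad\mathbb Ef(Z)^2=\frac2\pi\arcsin\frac{\beta^2}{1+\beta^2}=\frac23. \tag{13}$$

**Lemma 5.** *Consider $\phi N$ agents with a common fixed $v\in(0,1]$, and independent variables $\eta_i$ uniform on $[-2,2]$. Let $b$ be deterministic, with $|b|^2/NP\to\rho>0$ and $\|b\|_\infty=O(N^{2/3})$. Define*

$$u_i=-f\Big(\frac{\xi_i\cdot b}{\sqrt v\,|b|}\Big),\qquad b'=b+\sum_i\xi_i(u_i+\eta_i). \tag{14}$$

*Then whp $\|b'\|_\infty=O(N^{2/3})$, and in probability*

$$|b'|^2/NP\to\Big(\sqrt\rho-\phi\sqrt{2\theta v/\alpha}\Big)^2+2\phi v. \tag{15}$$

*Proof of Theorem 3.* Put $\rho_{K+1}=1$ and

$$\rho_k=\frac{\rho_{k+1}}{1+\theta\phi_k/\alpha},\qquad v_k=\frac{\theta\rho_{k+1}}{2\alpha(1+\theta\phi_k/\alpha)^2}. \tag{16}$$

For $k\ge K-1$ we have $v_k\le\alpha/(2\theta\phi_k^2)\le1/(4\theta)<1$. For smaller $k$ we have $\rho_{k+1}\le\alpha/(2\theta^2)$, so again $v_k\le1/(4\theta)$. Thus $c_k=1-v_k$ is an admissible correlation. With $\rho=\rho_{k+1}$, $\phi=\phi_k$ and $v=v_k$, the limit in (15) equals $\rho_k$.

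The difficulty is that the law of $z_k$ depends, through the dynamics, on the strategies of every group. We remove this dependence by dithering [16]. Realise each decision by drawing a fresh $\eta_i$, uniform on $[-2,2]$, and setting $s_i=1$ exactly when $\eta_i>-2m_i$. This reproduces (2). Given the strategies and the whole history of choices and information, $\eta_i$ is uniform on $(-2m_i,2)$ or on $(-2,-2m_i)$, according to the value of $s_i$. Hence

$$\mathbb E[\eta_i\mid\text{strategies, history}]=s_i-m_i. \tag{17}$$

Likewise, take independent fair signs $\varepsilon_i^\mu$ that play no part in the game, and put

$$\Omega'^\mu=\Omega^\mu+\sum_i|\xi_i^\mu|\,\varepsilon_i^\mu.$$

Given $\Xi$, the components of $\Omega'$ are independent sums of $N$ fair signs. So $\Omega'$ is independent of $\Xi$. Its mean given the strategies and the history is $\Omega$.

Start from $b_{K+1}=\Omega'$. For $k=K,\dots,1$, obtain $u_k$ and $b_k$ from $b_{k+1}$ by (14), using the current $\eta_i$ of group $k$. (Take $u_k=0$ if $b_{k+1}=0$.) The vector $u_k$ involves only the $\eta_i$ of slower groups, so this is a plan. Moreover,

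$$b_1-\mathbf B=(\Omega'-\Omega)+\sum_i\xi_i(\eta_i-s_i+m_i).$$

By (17), this has mean zero given the strategies and the history, which determine $\mathbf A$. Lemma 2 therefore applies with $\mathbf B'=b_1$.

At any fixed time, the current $\eta_i$ are independent, uniform and independent of the strategies. So the law of $b_1$ given the strategies does not depend on time, and

$$\sigma^2\le\mathbb E\big[\,|b_1|^2\mid\text{strategies}\big]/P+O(N/R).$$

It remains to estimate $b_1$. We have $|\Omega'|^2/NP\to1$ in probability, and whp $\|\Omega'\|_\infty\le N^{2/3}$. Each $b_{k+1}$ is independent of the $\xi_i$ and $\eta_i$ of group $k$. Applying Lemma 5 $K$ times gives $|b_1|^2/NP\to\rho_1$ in probability.

Since $|b_1|\le|\Omega'|+3\sqrt N\|\Xi\|$, the fourth moment of $|b_1|/N$ is bounded, and the convergence also holds in $L^1$. By Markov's inequality, the conditional expectation above is whp at most $(\rho_1+\delta/2)NP$. A large enough $R$ yields (12). ∎

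With equal groups and $K\le1/\sqrt{2\alpha}$, the product in (12) is $(1+\theta/K\alpha)^{-K}$. For example, at $\alpha=0.01$, seven groups reach $\sigma^2/N<1.5\times10^{-5}$ once $R$ and $N$ are large.

### Many timescales

For $\alpha<1/8$, give a fraction $\sqrt{2\alpha}$ to each of the two slowest groups, and divide the other agents equally among $K-2$ groups. As $K$ grows, the factors of these $K-2$ groups in (12) tend to $\exp[-\theta(1-2\sqrt{2\alpha})/\alpha]$. Together with Theorem 1, this proves the following.

**Corollary.** *For all sufficiently small $\alpha$, some unbiased populations with $O(1/\alpha)$ timescales satisfy whp*

$$\sigma^2/N\le e^{-0.27/\alpha},$$

*whereas all populations satisfy whp $\sigma^2/N\ge e^{-1.39/\alpha}$.*

That many timescales are also necessary. By (3), reaching $\sigma^2/N\le e^{-a/\alpha}$ requires either $K\alpha>1/3$ or $2K\alpha\ln(200/K\alpha)\ge a$. For fixed $a>0$, this keeps $K\alpha$ bounded away from zero.

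## IV. Conclusions and remarks

When biases are allowed and $K\alpha$ is small, the lowest volatility with $K$ timescales is $\sigma^2/N=(K\alpha)^{2K}e^{O(K)}$. With enough timescales, even unbiased agents come within a constant factor, in the exponent, of the best assignment of strategies. The periods and memories involved are multiples of $P$ that do not grow with $N$, as in the usual thermodynamic limit. They are, however, very widely separated, and we have not tried to optimise them.

Ref. [3] found that agents who rarely change strategy resemble agents with strongly correlated strategies. Our constructions use the two properties in opposite directions. In (11), and in (16) with equal groups, the slowest agents hold the least correlated strategies and make coarse corrections. The fastest hold almost identical strategies and make fine ones.

Two gaps remain. For unbiased agents and fixed $K$, we have only placed the optimal power of $\alpha$ between $K$ and $2K$; the replica value quoted in the introduction points to $2K$ when $K=1$. For unlimited $K$, we have only placed the optimal exponential rate between $\sqrt3/2\pi$ and $\ln4$.

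## Appendix: Probabilistic estimates

A ball of radius $r$ in $\mathbb R^P$ has volume at most $(2\pi er^2/P)^{P/2}$. We use this in Lemmas 1 and 4.

### 1. Proof of Lemma 1

Let $\mathcal M(Y)$ be the essential supremum of the density of $Y$. Theorem 1 of [17] states that independent random vectors of $\mathbb R^P$ satisfy

$$\mathcal M\Big(\sum_jY_j\Big)^{-2/P}\ge\frac1e\sum_j\mathcal M(Y_j)^{-2/P}.$$

Form $J=\lfloor N/2P\rfloor\ge N/4P$ disjoint blocks of $P$ vectors each, and absorb the remaining $X_i$ into $b$ by conditioning on them.

The law of a block is at most $2^P$ times the uniform law, and a sum of $P$ fair signs has atoms of mass at most $P^{-1/2}$. So the sum of a block has atoms of mass at most $2^PP^{-P/2}$, all lying on one translate of $(2\mathbb Z)^P$. Adding an independent $U_j$, uniform on $[-1,1)^P$, produces a vector $Y_j$ with $\mathcal M(Y_j)\le P^{-P/2}$. Hence

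$$\mathcal M\Big(\sum_jY_j\Big)\le(4e/N)^{P/2}.$$

For large $N$, $|\sum_jU_j|\le J\sqrt P\le\sqrt{\epsilon NP}$. The event of the lemma thus forces $\sum_jY_j$ into a fixed ball of radius $2\sqrt{\epsilon NP}$. Its probability is at most $(32\pi e^2\epsilon)^{P/2}\le(800\epsilon)^{P/2}$. ∎

### 2. Proof of Lemma 3

The set of vectors $\sum_iu_i\xi_i$ with all $|u_i|\le1$ is convex and compact, with support function $F(y)=\sum_i|\xi_i\cdot y|$. It suffices to prove that $z\cdot y\le F(y)$ for all $y$. We use the small-ball method [18], with a truncation because the $\xi_i$ are sparse.

Let $\ell=\lceil1/v\rceil$. Obtain $\tilde y$ from $y$ by capping the absolute values of its entries at the $\ell$-th largest of them. Then

$$\|\tilde y\|_\infty^2\le v|\tilde y|^2,\qquad\|y-\tilde y\|_1\le\ell\|y\|_\infty .$$

*The truncated part.* The variable $X=\sum_\mu(\xi^\mu\tilde y^\mu)^2$ has mean $v|\tilde y|^2$, and its variance is at most the square of this mean. By the Paley–Zygmund inequality, $X\ge v|\tilde y|^2/2$ with probability at least $1/8$.

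Given the support of $\xi$, the variable $W=(\xi\cdot y)^2$ has mean at least $X$ and satisfies $\mathbb EW^2\le3(\mathbb EW)^2$. So $W\ge X/2$ with conditional probability at least $1/12$. Altogether,

$$\Pr\big(|\xi\cdot y|\ge\tfrac12\sqrt v\,|\tilde y|\big)\ge1/96 .$$

For $\tilde y\neq0$ this event is a disjoint union of two half-spaces. Half-spaces have Vapnik–Chervonenkis dimension $P+1$. The largest difference between their empirical and true probabilities therefore has mean at most $C\sqrt{(P+1)/n}$, with $C$ absolute [12, Theorem 8.3.23]. By the bounded differences inequality, it is whp below $10^{-3}$ if $C_0$ is large. Then, for every $y$, at least $n/200$ agents realise the event, and

$$F(y)\ge n\sqrt v\,|\tilde y|/400. \tag{18}$$

*The largest entries.* By Hoeffding's inequality, whp all the entries of $\sum_i\xi_i\xi_i^{\mathsf T}-nv\,\mathrm{Id}$ are at most $\sqrt N\ln N$ in absolute value. Therefore

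$$F(y)\ge\Big\|\sum_i\xi_i(\xi_i\cdot y)\Big\|_\infty\ge nv\|y\|_\infty-\sqrt N\ln N\,\big(\ell\|y\|_\infty+\sqrt P\,|\tilde y|\big).$$

With (18), this gives $\|y\|_\infty=O(\ln N/N)\,F(y)$, where the constant depends on $v$ and $\alpha$. Consequently

$$z\cdot y\le|z|\,|\tilde y|+\ell N^{2/3}\|y\|_\infty\le(0.4+o(1))\,F(y)$$

uniformly in $y$. ∎

### 3. Proof of Lemma 4

Fix the strategies and a set $J$ of $2P$ agents. Suppose that some $y$ gives $|\xi_i\cdot y+h_i|\le\sqrt R$ for all $i\in J$. Then $h_J\in\mathbb R^{2P}$ lies within distance $\sqrt{2PR}$ of a fixed subspace of dimension $P$. Its norm is also at most $R\sqrt{2P}$. So it belongs to a product of two $P$-dimensional balls, an event of probability at most

$$\frac{(4\pi eR^2)^{P/2}(4\pi eR)^{P/2}}{(2R)^{2P}}=\Big(\frac{\pi e}{\sqrt R}\Big)^P .$$

There are at most $2^N$ sets $J$. For large $R$, whp none of them has this property. The sum in the lemma is then at most $2P+4Ne^{-2\sqrt R}$, which is below $3P$ for large $R$. ∎

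### 4. Proof of Lemma 5

Let $\hat b=b/(\sqrt v|b|)$, so that $\|\hat b\|_\infty\to0$. By the central limit theorem, $\xi\cdot\hat b$ is asymptotically standard Gaussian. So is $W_\mu=\xi\cdot\hat b-\xi^\mu\hat b^\mu$, uniformly in $\mu$. Since $f'$ and $f''$ are bounded, (13) gives

$$\mathbb E\big[\xi^\mu f(\xi\cdot\hat b)\big]=\frac v2\,\mathbb E\big[f(W_\mu+\hat b^\mu)-f(W_\mu-\hat b^\mu)\big]=v\,\hat b^\mu\big(\sqrt{2\theta}+o(1)\big)$$

uniformly in $\mu$. The mean $\bar b$ of $b'$ thus has components

$$\bar b^\mu=b^\mu\Big(1-\phi\sqrt{2\theta v/(\alpha\rho)}+o(1)\Big).$$

This accounts for the first term of (15), and shows that $\|\bar b\|_\infty=O(N^{2/3})$.

The remainder $D=b'-\bar b$ is a sum of $\phi N$ independent centred vectors $D_i$. Their entries are bounded by $6$, and their covariance matrices by $9\,\mathrm{Id}$. Hoeffding's inequality gives $\|D\|_\infty\le N^{2/3}$ whp.

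Next, $|\xi_i|^2/P\to v$ in probability, $\mathbb Eu_i^2\to2/3$, $\mathbb E\eta_i^2=4/3$ and $|\mathbb E\,\xi_iu_i|=O(1)$. Hence

$$\mathbb E|D|^2=(2\phi v+o(1))NP.$$

Finally, $\mathbb E|D_i|^4=O(P^2)$, and $\mathbb E(D_i\cdot D_j)^2=O(P)$ for $i\ne j$. So $\operatorname{Var}|D|^2=O(N^3)$. Also $\operatorname{Var}(\bar b\cdot D)\le9N|\bar b|^2=O(N^3)$. Chebyshev's inequality applied to $|b'|^2=|\bar b|^2+2\bar b\cdot D+|D|^2$ proves (15). ∎
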